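# A short proof of the main theorem of calibrated weighted survival analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Zhang, Gerhard & Tan (2026) showed that their calibrated estimators of survival probabilities are asymptotically linear, and that variance estimation may ignore the fitting of all nuisance parameters. Their proof expands the estimator jointly in four groups of parameters. We give a shorter proof from two finite-sample identities, which write the remainder exactly as a sum of three simple terms. With a linear outcome model, the argument uses only consistency of the fitted parameters. We also derive the accompanying results on weighted Kaplan–Meier estimation and on hazard ratios, with all regularity conditions made explicit.

**Key words and phrases.** Augmented inverse probability weighting; Calibrated estimation; Kaplan–Meier estimation; Variance estimation.

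## 1 Introduction

Survival curves from observational studies are often adjusted by weighting with a fitted propensity score (PS) (Cole & Hernán 2004; Xie & Liu 2005). Xu et al. (2026) linked the weighted Kaplan–Meier (KM) estimator to augmented inverse probability weighted (IPW) estimation (Robins & Rotnitzky 1992). They then added a calibrated outcome regression (OR) model, so that a plain sample variance gives valid standard errors. We regard this last result, their Propositions 4 and 5, as their main theorem. Its proof takes a Taylor expansion in the PS, censoring, survival and OR parameters, and checks that four blocks of expected derivatives vanish. The remainder is left to standard regularity conditions.

Two lines of earlier work bear on a simpler proof. The first concerns exact identities for the KM estimator. These include the Duhamel equation (Gill & Johansen 1990) and the representation by inverse censoring weights (Satten & Datta 2001). Recently, Mao (2026) wrote the unweighted Aalen–Johansen estimator in augmented form with an arbitrary working censoring distribution.

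The second line concerns calibration. Its equivalence with regression estimation is classical in survey sampling (Deville & Särndal 1992; Kott 2006). Related equivalences appear in Słoczyński et al. (2023) and, for survival outcomes in randomized trials, in Zhang et al. (2026). For uncensored outcomes, the analogue of the main theorem is due to Kim & Haziza (2014), Vermeulen & Vansteelandt (2015) and Tan (2020). The decomposition in Tan (2020, Section 3.1) is the closest argument to ours. It combines a Taylor approximation with convergence rates.

Our purpose is to prove the main theorem from one identity of each kind. Lemmas 1 and 2 below are adapted from these two lines of work and are proved here. The contribution is their joint use.

- We obtain the remainder in the main theorem in closed form, equation (10). No derivative with respect to the censoring or survival parameters is computed, and there is no second-order term to control (Proposition 2).
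- We relate the KM and augmented IPW variance estimators exactly, for arbitrary weights. One limit argument then serves for both (Proposition 1).
- For completeness, we derive the results on hazard ratios in low and high dimensions (Propositions 3 and 4). The Lasso step in the latter is the standard one, and we claim no simplification of it.

**Table 1: Correspondence of results**

| Subject | Xu et al. (2026) | This paper |
|---|---|---|
| Weighted KM estimation | Propositions 1 and 2 | Proposition 1 |
| **Calibrated survival probabilities** | **Propositions 4 and 5** | **Proposition 2** |
| Calibrated hazard ratio | Proposition 6 | Proposition 3 |
| Regularized hazard ratio | Proposition 7 | Proposition 4 |

Their Proposition 3, a side result on a model-based variance formula, is not treated. Sections 2 and 3 give the setup and the existing estimators. Section 4 concerns weighted KM estimation, Section 5 calibrated estimation, and Section 6 high dimensions. All proofs are in the Supplement, and none uses a result of Xu et al. (2026).

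## 2 Setup

We observe $n$ independent copies of $(Y,\Delta,A,X)$, where $A$ is a binary treatment, $X$ is a covariate vector, $Y=\min(U,C)$ and $\Delta=1\{U\le C\}$. On a grid $0=u_0<\cdots<u_{K+1}$ with $K$ fixed, the event time $U$ lies in $\{u_1,\ldots,u_{K+1}\}$ and the censoring time $C$ in $\{u_0,\ldots,u_K\}$. In terms of potential outcomes, $(U,C)=(U^{(A)},C^{(A)})$. The targets $P(U^{(a)}>u_k)$ are identified under overlap and
$$
A\perp U^{(a)}\mid X,\qquad U^{(a)}\perp C^{(a)}\mid A=a,X. \tag{1}
$$
These assumptions are needed only to interpret the limits of the estimators.

The indicators of being at risk at $u_j$, and of being seen to survive $u_j$, are
$$
R_j=1\{Y\ge u_j\},\qquad T_j=R_j-1\{Y=u_j,\Delta=1\}.
$$
Thus $1=T_0\ge R_1\ge T_1\ge R_2\ge\cdots$.

We write $\mathbb P_n$ for the sample average. Both $\mathbb P_n$ and $E$ act on the whole product that follows. A hat marks an estimate. A breve marks its population version, obtained by replacing $\mathbb P_n$ with $E$ in the estimating equations. Until Section 5.2 we fix $a=1$ and $k\le K$, and drop these indices.

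## 3 Existing weighted estimators

For a PS model $\pi(X;\gamma)$, put $w_\gamma=A/\pi(X;\gamma)$ and $\hat w=w_{\hat\gamma}$. Assume $\mathbb P_nAR_k>0$, so that the estimators below are defined. The non-censoring probabilities $\rho_j$ and conditional survival probabilities $\eta_j$ are modeled as constant in $X$, and fitted by
$$
\mathbb P_n\hat w(R_j-\hat\rho_jT_{j-1})=0,\qquad
\mathbb P_n\hat w(T_j-\hat\eta_jR_j)=0,\qquad j=1,\ldots,k. \tag{2}
$$
The weighted KM estimator and its model-robust variance estimator are
$$
\hat S_{\rm wKM}=\prod_{j=1}^k\hat\eta_j,\qquad
\hat V_{\rm wKM}=\frac{\hat S_{\rm wKM}^2}{n}\,
\mathbb P_n\Big\{\hat w\sum_{j=1}^k\frac{T_j-\hat\eta_jR_j}{\mathbb P_n\hat wT_j}\Big\}^2 .
$$
Because the $\hat\eta_j$ do not vary with $X$, this product is also the iterated-conditional-expectation estimator.

Let $\overline\rho_j=\rho_1\cdots\rho_j$ and $\underline\eta_j=\eta_j\cdots\eta_k$, with empty products equal to 1. The imputed survival outcome, denoted $\hat U^{(1)}_k$ by Xu et al. (2026), is
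$$
Z(\rho,\eta)=\frac{T_k}{\overline\rho_k}-\sum_{j=1}^k\frac{\underline\eta_j}{\overline\rho_j}(R_j-\rho_jT_{j-1}). \tag{3}
$$
Equivalently,
$$
Z(\rho,\eta)=\underline\eta_1+\sum_{j=1}^k\frac{\underline\eta_{j+1}}{\overline\rho_j}(T_j-\eta_jR_j). \tag{4}
$$
Indeed, in both forms $R_j$ has coefficient $-\underline\eta_j/\overline\rho_j$, and $T_j$ (including $T_0=1$) has coefficient $\underline\eta_{j+1}/\overline\rho_j$.

Put $\hat Z=Z(\hat\rho,\hat\eta)$. The augmented IPW estimator $\hat S_{\rm AIPW}$ is the sample mean of $\hat w\hat Z-(\hat w-1)\hat S_{\rm wKM}$. Its variance estimator $\hat V_{\rm AIPW}$ is $n^{-1}$ times the variance of this variable under $\mathbb P_n$. The IPW estimator is $\hat S_{\rm IPW}=\mathbb P_n\hat wT_k/\hat{\overline\rho}_k$.

## 4 Re-examining weighted KM estimation

The first identity says that, once $\rho$ is calibrated, $\eta$ may be chosen freely.

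**Lemma 1.** *For every $\eta\in\mathbb R^k$,*
$$
\mathbb P_n\hat wZ(\hat\rho,\eta)=\hat S_{\rm IPW}=\hat S_{\rm wKM}\,\mathbb P_n\hat w .
$$

The case $\eta=\hat\eta$ is essentially the argument of Xu et al. (2026) for their Proposition 1. The useful choice for asymptotics is $\eta=\breve\eta$. Put $\breve S=\prod_j\breve\eta_j$, $M_j=T_j-\breve\eta_jR_j$ and $c_j(\rho)=\breve{\underline\eta}_{j+1}/\overline\rho_j$. By (4) and the population version of (2),
$$
Z(\rho,\breve\eta)=\breve S+\sum_{j=1}^kc_j(\rho)M_j,\qquad E\breve wM_j=0. \tag{5}
$$
After this substitution, $\hat\rho$ enters only through the coefficients of variables with weighted mean zero.

**Proposition 1.** *(a) For any $\hat\gamma$, we have $\hat S_{\rm AIPW}=\hat S_{\rm wKM}$ and, whenever $\hat V_{\rm wKM}$ is defined,*
$$
\hat V_{\rm AIPW}=(\mathbb P_n\hat w)^2\,\hat V_{\rm wKM}.
$$
*If $\mathbb P_n\hat w=1$, the three point estimators coincide, and so do the two variance estimators.*

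*(b) Suppose that $\hat w=w$ is computed from a fixed $\gamma$, with $Ew^2<\infty$ and $EAT_k>0$. Then $n^{1/2}(\hat S_{\rm wKM}-\breve S)$ is asymptotically $\mathrm N(0,\sigma^2)$ for some $\sigma^2$, and $n\hat V_{\rm wKM}\to_p\sigma^2$. If $Ew=1$, then also $n\hat V_{\rm AIPW}\to_p\sigma^2$.*

## 5 Calibrated estimation

### 5.1 Survival probabilities

Let $f=f(X)$ be a vector of fixed dimension that includes the constant 1. The PS model is now logistic, so that
$$
w_\gamma=A+v_\gamma,\qquad v_\gamma=Ae^{-\gamma^{\mathsf T}f}.
$$
The OR model is $\mu_\alpha=m(\alpha^{\mathsf T}f)$, where $m$ is the identity or the logistic function. The calibrated estimator of $\tau=(\gamma,\rho,\eta,\alpha)$ solves (2) together with
$$
\mathbb P_n(\hat w-1)f=0, \tag{6}
$$
$$
\mathbb P_n\hat v(\hat Z-\hat\mu)f=0. \tag{7}
$$
The point and variance estimators of Xu et al. (2026) are
$$
\hat S_{\rm CAL}=\mathbb P_n\hat\varphi,\qquad
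\hat V_{\rm CAL}=n^{-1}\mathbb P_n(\hat\varphi-\hat S_{\rm CAL})^2,\qquad
\hat\varphi=\hat w\hat Z-(\hat w-1)\hat\mu. \tag{8}
$$
They do not list their regularity conditions. The following suffice.

- **(C1)** $EAR_k>0$, the matrix $EAff^{\mathsf T}$ is nonsingular, and the population versions of (2), (6) and (7) have a solution $\breve\tau$.
- **(C2)** For some $\epsilon>0$, the variable $F=|f|\sup_{|\gamma-\breve\gamma|\le\epsilon}(1+w_\gamma)$ satisfies $EF^2<\infty$.

Condition (C2) holds, for example, when $f$ is bounded or sub-Gaussian. Neither condition requires any working model to be correct.

**Proposition 2 (main theorem).** *Assume (C1)–(C2). Suppose that either (i) the OR model is linear, or (ii) the OR model is logistic and the PS model is correct. Then*
$$
\hat S_{\rm CAL}=\mathbb P_n\breve\varphi+o_p(n^{-1/2}),\qquad
E\breve\varphi=\breve S,\qquad
n\hat V_{\rm CAL}\to_p\operatorname{var}(\breve\varphi).
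$$

Lemma 1 replaces $\hat\eta$ with $\breve\eta$. The second identity replaces $\hat w$ with $\breve w$. Define the averaged weight $\tilde v=\int_0^1v_{\breve\gamma+t(\hat\gamma-\breve\gamma)}\,dt$.

**Lemma 2.** *Suppose that (6) holds and $\mathbb P_n\tilde vff^{\mathsf T}$ is nonsingular. For any variable $G$, possibly depending on the sample, let $\tilde\beta=(\mathbb P_n\tilde vff^{\mathsf T})^{-1}\mathbb P_n\tilde vfG$. Then*
$$
\mathbb P_n(\hat w-\breve w)G=-\tilde\beta^{\mathsf T}\,\mathbb P_n(\breve w-1)f. \tag{9}
$$

With $G=Z(\hat\rho,\breve\eta)-\hat\mu$, the two lemmas give the exact formula
$$
\begin{aligned}
\hat S_{\rm CAL}-\mathbb P_n\breve\varphi
={}&\sum_{j=1}^k\{c_j(\hat\rho)-c_j(\breve\rho)\}\,\mathbb P_n\breve wM_j
-\tilde\beta^{\mathsf T}\,\mathbb P_n(\breve w-1)f\\
&-\mathbb P_n(\breve w-1)(\hat\mu-\breve\mu).
\end{aligned}\tag{10}
$$
In case (i), every term is a coefficient tending to zero times the average of a fixed variable with mean zero. In case (ii), only the last term needs a further remark.

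Two known consequences follow directly. First, in case (i), Lemma 1 and (6) give $\hat S_{\rm CAL}=\hat S_{\rm wKM}$. Second, the limit $\breve S$ is doubly robust. To see this, let $s_j(X)=P(U^{(1)}>u_j\mid X)$ and $G_j(X)=P(C\ge u_j\mid A=1,X)$. Under (1),
$$
\breve\eta_j=\frac{E\breve wG_j(X)s_j(X)}{E\breve wG_j(X)s_{j-1}(X)}.
$$
This equals $Es_j(X)/Es_{j-1}(X)$ if the $s_j$ are constant, or if the PS model is correct and the $G_j$ are constant. In either case $\breve S=P(U^{(1)}>u_k)$.

### 5.2 Hazard ratios

Treatment 0 is handled by replacing $(A,\gamma)$ with $(1-A,-\gamma)$. Write $\hat S_{ak}=\mathbb P_n\hat\varphi_{ak}$ for estimator (8) in arm $a$ at time $u_k$. Define $\hat W_{ak}=\mathbb P_n\hat\psi_{ak}$ in the same way, with $\hat Z$ replaced by $R_k$ in (7) and (8).

Put $S_{a0}=\varphi_{a0}=1$, $q_{ak}=1-S_{ak}/S_{a,k-1}$ and $D_k=W_{1k}e^\theta+W_{0k}$. The calibrated Breslow–Peto estimator $\hat\theta_{\rm CAL}$ is a root of $\Psi(\cdot\,;\hat S,\hat W)$, where
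$$
\Psi(\theta;S,W)=\sum_{k=1}^K\frac{W_{1k}W_{0k}}{D_k}(q_{1k}-e^\theta q_{0k}). \tag{11}
$$
Its variance estimator is built from $H=-\partial\Psi/\partial\theta$ and
$$
\phi=\sum_{k=1}^K\Big[\frac{W_{1k}W_{0k}}{D_k}(\dot q_{1k}-e^\theta\dot q_{0k})
+\frac{q_{1k}-e^\theta q_{0k}}{D_k^2}\big(W_{0k}^2\dot W_{1k}+e^\theta W_{1k}^2\dot W_{0k}\big)\Big], \tag{12}
$$
where $\dot q_{ak}=\{(1-q_{ak})\varphi_{a,k-1}-\varphi_{ak}\}/S_{a,k-1}$ and $\dot W_{ak}=\psi_{ak}-W_{ak}$.

**Proposition 3.** *Suppose that the assumptions of Proposition 2 hold for each $\hat S_{ak}$ and $\hat W_{ak}$, and that $P(A=a,\Delta=1)>0$ for $a=0,1$. Then $\Psi(\cdot\,;\breve S,\breve W)$ has a unique root $\breve\theta$, and*
$$
\hat\theta_{\rm CAL}-\breve\theta=\breve H^{-1}\mathbb P_n\breve\phi+o_p(n^{-1/2}),\qquad
\hat H^{-2}\mathbb P_n\hat\phi^2\to_p\breve H^{-2}E\breve\phi^2 .
$$
*Here $\hat H$ and $\hat\phi$ may be evaluated at either $\hat\theta_{\rm CAL}$ or $\breve\theta$.*

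## 6 High-dimensional estimation

Now let $f=(1,f_1,\ldots,f_p)^{\mathsf T}$ with $p\to\infty$. For treatment 1, $\hat\gamma_1$ minimizes
$$
\mathbb P_n\{v_\gamma+(1-A)\gamma^{\mathsf T}f\}+\lambda\|\gamma_{1:p}\|_1,
$$
and $\hat\gamma_0$ is defined symmetrically. The optimality conditions give
$$
\mathbb P_n\hat w_a=1,\qquad\|\mathbb P_n(\hat w_a-1)f\|_\infty\le\lambda. \tag{13}
$$

Let $N=(R_k,T_k)_{k\le K}$ and $\hat z_a=\mathbb P_n\hat w_aN$. For $z=(z_0,z_1)$ with $z_a=(r_{ak},t_{ak})_{k\le K}$, let $\Phi(\theta,z)$ be (11) evaluated at $W_{ak}=r_{ak}$ and $q_{ak}=1-t_{ak}/r_{ak}$. In the manner of survey linearization (Deville 1999), define
$$
B_a(\theta,z)=N^{\mathsf T}\,\partial\Phi(\theta,z)/\partial z_a .
$$
Let $\hat\theta_{\rm RCw}$ be the root of $\Phi(\cdot,\hat z)$, and put $\hat B_a=B_a(\hat\theta_{\rm RCw},\hat z)$. Let $\hat g_a=\hat\zeta_a^{\mathsf T}f$, where $\hat\zeta_a$ minimizes $\frac12\mathbb P_n\hat v_a(\hat B_a-\zeta^{\mathsf T}f)^2+\lambda\|\zeta_{1:p}\|_1$. Finally, $\hat\theta_{\rm RCa}$ solves $\mathbb P_n\hat\delta(\theta)=0$, where
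$$
\hat\delta(\theta)=\sum_{a=0,1}\{\hat w_aB_a(\theta,\hat z)-(\hat w_a-1)\hat g_a\}.
$$
Supplement Section III checks that these are the estimators of Xu et al. (2026). Their sparsity and regularity conditions are unspecified, so we use conditions modeled on Tan (2020). The constants $C_0$ and $\xi>1$ do not depend on $n$.

- **(H1)** For $a=0,1$, the variables $\|f\|_\infty$, $\breve w_a$ and $|\breve g_a|$ are at most $C_0$. The probabilities $P(A=a,R_K=1)$ and $P(A=a,\Delta=1)$ are at least $1/C_0$.
- **(H2)** Let $J$ be the support of $\breve\gamma_a$ or of $\breve\zeta_a$, with the intercept added. Then $|J|\le s$, and $\|d_J\|_1^2\le C_0s\,E\breve v_a(d^{\mathsf T}f)^2$ whenever $\|d_{J^c}\|_1\le\xi\|d_J\|_1$.
- **(H3)** $s\log p=o(n^{1/2})$, and each tuning parameter is a sufficiently large constant multiple of $\lambda_0=(n^{-1}\log p)^{1/2}$.

**Proposition 4.** *Assume (H1)–(H3), and let $\breve\theta$ be the root of $\Phi(\cdot,\breve z)$. Then $\hat\theta_{\rm RCw}-\breve\theta\to_p0$ and*
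$$
\hat\theta_{\rm RCa}-\breve\theta=\breve H^{-1}\mathbb P_n\breve\delta+o_p(n^{-1/2}),\qquad
\hat H^{-2}\mathbb P_n\hat\delta^2-\breve H^{-2}E\breve\delta^2\to_p0 .
$$
*Here $H=-\partial\Phi/\partial\theta$, with $(\hat H,\hat\delta)$ evaluated at $\hat\theta_{\rm RCa}$ and $(\breve H,\breve\delta)$ at $\breve\theta$.*

---

# Supplementary Material

## I Technical details

We use two routine facts of the kind that Xu et al. (2026) leave to their regularity conditions. Both are proved in Section II.

**Lemma S1.** *(a) Let the variable $g_\tau$ be continuous in $\tau$ and dominated by an integrable variable near $\breve\tau$. If $\hat\tau\to_p\breve\tau$, then $\mathbb P_ng_{\hat\tau}\to_pEg_{\breve\tau}$.*

*(b) Under (C1)–(C2), $\hat\tau$ exists with probability tending to one and $\hat\tau\to_p\breve\tau$. In case (ii) of Proposition 2, also $\hat\alpha-\breve\alpha=O_p(n^{-1/2})$ and $E(\breve w\mid X)=1$.*

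Whenever we apply part (a) under (C2), a constant multiple of $F^2$ dominates.

**Proof of Lemma 1.** By (3) and the first equation in (2), the left side equals $\hat S_{\rm IPW}$ for every $\eta$. By (4) and the second equation in (2), its value at $\eta=\hat\eta$ is $\hat S_{\rm wKM}\mathbb P_n\hat w$. ∎

**Proof of Proposition 1.** (a) The claims about point estimators follow from Lemma 1 with $\eta=\hat\eta$. By (2), the product $\hat\rho_1\hat\eta_1\cdots\hat\rho_j\hat\eta_j$ telescopes to $\mathbb P_n\hat wT_j/\mathbb P_n\hat w$. Hence (4) shows that the centered augmented IPW summand is
$$
\hat w(\hat Z-\hat S_{\rm wKM})=(\mathbb P_n\hat w)\,\hat S_{\rm wKM}\,\hat w\sum_{j=1}^k\frac{T_j-\hat\eta_jR_j}{\mathbb P_n\hat wT_j}.
$$
Square and average.

(b) The ratios $\hat\rho_j$ and $\hat\eta_j$ are consistent by the law of large numbers. Lemma 1 and (5) give
$$
(\hat S_{\rm wKM}-\breve S)\,\mathbb P_nw=\sum_jc_j(\hat\rho)\,\mathbb P_nwM_j .
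$$
The central limit theorem and Slutsky's lemma give asymptotic normality with $\sigma^2=Ew^2(\breve Z-\breve S)^2/(Ew)^2$. By Lemma S1(a), this is the limit of $n\hat V_{\rm AIPW}/(\mathbb P_nw)^2=n\hat V_{\rm wKM}$. ∎

**Proof of Lemma 2.** The fundamental theorem of calculus gives $\hat w-\breve w=-\tilde vf^{\mathsf T}(\hat\gamma-\breve\gamma)$. The definition of $\tilde\beta$ gives $\mathbb P_n\tilde vf(G-\tilde\beta^{\mathsf T}f)=0$. Therefore
$$
\mathbb P_n(\hat w-\breve w)G=\tilde\beta^{\mathsf T}\mathbb P_n(\hat w-\breve w)f .
$$
By (6), $\mathbb P_n\hat wf=\mathbb P_nf$, and (9) follows. ∎

**Proof of Proposition 2.** Put $Z'=Z(\hat\rho,\breve\eta)$. By Lemma 1, $\mathbb P_n\hat w\hat Z=\mathbb P_n\hat wZ'$, so
$$
\hat S_{\rm CAL}=\mathbb P_n\{\breve wZ'-(\breve w-1)\hat\mu\}+\mathbb P_n(\hat w-\breve w)(Z'-\hat\mu).
$$
Subtract $\mathbb P_n\breve\varphi$, express $Z'-\breve Z$ by (5), and apply Lemma 2 to the last average. This gives (10). Lemma 2 applies with probability tending to one, because $\mathbb P_n\tilde vff^{\mathsf T}\to_pE\breve vff^{\mathsf T}$, which is nonsingular by (C1).

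The variables $\breve wM_j$ and $(\breve w-1)f$ have mean zero and finite variance, so their averages are $O_p(n^{-1/2})$. Their coefficients in (10) tend to zero. Indeed, $c_j(\hat\rho)\to_pc_j(\breve\rho)$, and the population version of (7) gives
$$
\tilde\beta\to_p(E\breve vff^{\mathsf T})^{-1}E\breve vf(\breve Z-\breve\mu)=0 .
$$
The remaining average in (10) equals
$$
(\hat\alpha-\breve\alpha)^{\mathsf T}\,\mathbb P_n(\breve w-1)\tilde m'f,\qquad
\tilde m'=\int_0^1m'\big(\{\breve\alpha+t(\hat\alpha-\breve\alpha)\}^{\mathsf T}f\big)\,dt .
$$
In case (i), $\tilde m'=1$ and this product is $o_p(1)O_p(n^{-1/2})$. In case (ii), the average tends to $E(\breve w-1)m'(\breve\alpha^{\mathsf T}f)f$, which is zero because $E(\breve w\mid X)=1$. The product is then $O_p(n^{-1/2})o_p(1)$. This proves the expansion.

In both cases $E\breve w=1$ and $E(\breve w-1)\breve\mu=0$, so (5) gives $E\breve\varphi=\breve S$. Finally, Lemma S1(a) applied to $\hat\varphi$ and $\hat\varphi^2$ gives $n\hat V_{\rm CAL}\to_p\operatorname{var}(\breve\varphi)$. ∎

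**Proof of Proposition 3.** The preceding proof applies with $R_k$ in place of $\hat Z$, $Z'$ and $\breve Z$. The first term of (10) is then absent. Hence $\hat W_{ak}=\mathbb P_n\breve\psi_{ak}+o_p(n^{-1/2})$, with limit $\breve W_{ak}=E\breve w_aR_k>0$.

With $\omega_k=W_{1k}e^\theta/D_k$, we can write
$$
\Psi=\sum_k\{(1-\omega_k)W_{1k}q_{1k}-\omega_kW_{0k}q_{0k}\},\qquad
H=\sum_k\omega_k(1-\omega_k)(W_{1k}q_{1k}+W_{0k}q_{0k}). \tag{S1}
$$
The limits $\breve W_{ak}\breve q_{ak}=E\breve w_a(R_k-T_k)$ are nonnegative and have a positive sum in each arm. So the limit of $\Psi$ decreases from a positive to a negative value, with $H>0$. By (S1), the sample function converges to it uniformly in $\theta$. Sample roots therefore exist with probability tending to one, and all converge to $\breve\theta$.

By the chain rule, (12) is the derivative of $\Psi$ with respect to $(S,W)$ in the direction $(\varphi-S,\psi-W)$. The implicit function theorem and the delta method give the expansion. Lemma S1(a) gives the variance limit. ∎

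## II Convergence of the fitted parameters

**Proof of Lemma S1.** (a) Fix a small $r>0$. With probability tending to one,
$$
|\mathbb P_n(g_{\hat\tau}-g_{\breve\tau})|\le\mathbb P_n\sup_{|\tau-\breve\tau|\le r}|g_\tau-g_{\breve\tau}|.
$$
The right side converges to its mean, which tends to zero with $r$ by dominated convergence.

(b) Suppose a convex function $L$ has Hessian at least $cI$ on the ball $|b-\breve b|\le\epsilon$. On that ball,
$$
(b-\breve b)^{\mathsf T}\nabla L(b)\ge|b-\breve b|\,\{c|b-\breve b|-|\nabla L(\breve b)|\}.
$$
If $|\nabla L(\breve b)|<c\epsilon$, it follows that $L$ has a unique minimizer, within $|\nabla L(\breve b)|/c$ of $\breve b$.

Equations (6) and (7) are the stationarity conditions of convex functions with Hessians $\mathbb P_nv_\gamma ff^{\mathsf T}$ and $\mathbb P_n\hat v\,m'(\alpha^{\mathsf T}f)ff^{\mathsf T}$. For parameters within $\epsilon$ of $\breve\gamma$ and $\breve\alpha$, both are at least $\mathbb P_nA\chi(X)ff^{\mathsf T}$ for a fixed function $0<\chi\le1$. This matrix has a positive definite limit by (C1).

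For $\gamma$, the gradient at $\breve\gamma$ is $-\mathbb P_n(\breve w-1)f=O_p(n^{-1/2})$. Hence $\hat\gamma-\breve\gamma=O_p(n^{-1/2})$. Since $|\hat w-\breve w|\le F|\hat\gamma-\breve\gamma|$, the ratios $\hat\rho_j$ and $\hat\eta_j$ converge at the same rate. So does $\hat Z$, uniformly over observations.

For $\alpha$, the gradient at $\breve\alpha$ is $-\mathbb P_n\hat v(\hat Z-\breve\mu)f$, which is $o_p(1)$ by part (a). Thus $\hat\alpha$ is consistent. In the logistic case $\breve\mu$ is bounded, and the gradient equals
$$
-\mathbb P_n\breve v(\breve Z-\breve\mu)f+O_p(n^{-1/2})\,\mathbb P_nF^2=O_p(n^{-1/2}).
$$
This gives the stated rate.

If the PS model holds with parameter $\gamma^*$, then $\gamma^*$ also solves the population version of (6). Thus $E(w_{\gamma^*}-\breve w)f^{\mathsf T}(\gamma^*-\breve\gamma)=0$. The integrand is negative unless $Af^{\mathsf T}(\gamma^*-\breve\gamma)=0$. By (C1), $\breve\gamma=\gamma^*$, and hence $E(\breve w\mid X)=1$. ∎

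## III Technical details for high-dimensional estimation

**Agreement of the definitions.** By (13) and Lemma 1, the weighted-only survival estimator $\mathbb P_n\hat w_a\hat Z$ of Xu et al. (2026) is the weighted KM estimator. Their weighted-only score is therefore $\Phi(\theta,\hat z)$.

Write $Z_k$ for the imputed outcome at $u_k$, with $Z_0=1$. Equation (4) gives $Z_k=\eta_kZ_{k-1}+(T_k-\eta_kR_k)/\overline\rho_k$. For weights with mean one, (2) gives $\overline\rho_kS_{k-1}=r_k$. Hence, at both the sample and the population values,
$$
\{(1-q_k)Z_{k-1}-Z_k\}/S_{k-1}=-(T_k-\eta_kR_k)/r_k .
$$
The right side is the derivative of $q_k=1-t_k/r_k$ in the direction $N$. By the chain rule, as in (12), their variables $(B_1,B_0)$ are our $(B_1,-B_0)$. The sign change carries over to $\hat\zeta_0$ and leaves $\hat\delta$ unchanged.

**Proof of Proposition 4.** By (H1) and (S1), $\breve\theta$ is bounded and $\breve H$ is bounded away from zero. The first two derivatives of $\Phi$ are bounded near $(\breve\theta,\breve z)$, so $\breve B_a$ is bounded. All these bounds are uniform in $n$. We drop the index $a$ where possible. Inequalities below hold with probability tending to one.

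*Step 1: a Lasso bound.* Put $Q(d)=\mathbb P_n\breve v(d^{\mathsf T}f)^2$ and $\kappa=(\xi-1)/\{2(\xi+1)\}$. Hoeffding's inequality, a union bound and (H3) give
$$
\|\mathbb P_n(\breve w-1)f\|_\infty\le\kappa\lambda,\qquad
\|\mathbb P_n\breve v(\breve B-\breve g)f\|_\infty\le\kappa\lambda. \tag{S2}
$$
In the same way, the entries of $(\mathbb P_n-E)\breve vff^{\mathsf T}$ are uniformly $O_p(\lambda_0)$. As $s\lambda_0\to0$, (H2) gives $\|d_J\|_1^2\le2C_0sQ(d)$ on the cone in (H2). Outside the cone, $\|d_J\|_1\le\|d\|_1/(1+\xi)$.

Let $L$ be either loss, with target $\breve b$. Moving from $\breve b$ to $\breve b+d$ changes the penalty by at least
$$
\lambda(\|d\|_1-2\|d_J\|_1)\ge2\kappa\lambda\|d\|_1-2\lambda\{2C_0sQ(d)\}^{1/2}.
$$
Suppose that, for some $c>0$ and uniformly over $\|d\|_1\le1$,
$$
L(\breve b+d)-L(\breve b)\ge cQ(d)-\kappa\lambda\|d\|_1-O_p(s^{1/2}\lambda_0)\,Q(d)^{1/2}. \tag{S3}
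$$
Every such $d$ that does not increase the penalized loss then satisfies
$$
cQ(d)+\kappa\lambda\|d\|_1\le O_p(s^{1/2}\lambda_0)\,Q(d)^{1/2},
$$
and hence
$$
Q(d)=O_p(s\lambda_0^2),\qquad\|d\|_1=O_p(s\lambda_0)=o_p(1). \tag{S4}
$$
The set of all $d$ that do not increase the penalized loss is convex and contains 0. By (S4) it misses the sphere $\|d\|_1=1$, so it lies inside. Thus a minimizer $\hat b$ exists, and (S4) holds for $d=\hat b-\breve b$.

*Step 2: the two fits.* For $\gamma$, (S3) follows from (S2) and the bound $e^{-x}-1+x\ge cx^2$ on $|x|\le C_0$. Put $h=(\hat\gamma-\breve\gamma)^{\mathsf T}f$. By (S4), $h\to_p0$ uniformly and $\mathbb P_n\breve vh^2=O_p(s\lambda_0^2)$. Since $\hat w-\breve w=\breve v(e^{-h}-1)$, we get $\hat z-\breve z=O_p(s^{1/2}\lambda_0)$. The same rate follows for $\hat\theta_{\rm RCw}-\breve\theta$ and, uniformly, for $\hat B-\breve B$.

For $\zeta$, the quadratic part of the loss is at least $Q(d)/4$, because $\hat v=\breve ve^{-h}$. The gradient at $\breve\zeta$ is
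$$
-\mathbb P_n\breve v(\breve B-\breve g)f-\mathbb P_n\breve v\varepsilon f,\qquad
\varepsilon=e^{-h}(\hat B-\breve g)-(\breve B-\breve g).
$$
The preceding rates give $\mathbb P_n\breve v\varepsilon^2=O_p(s\lambda_0^2)$. So (S3) follows from (S2) and the Cauchy–Schwarz inequality, and $\|\hat\zeta-\breve\zeta\|_1=O_p(s\lambda_0)$.

*Step 3: the expansion.* The function $\Phi$ is homogeneous of degree one in $z$, so $\Phi=z^{\mathsf T}\partial\Phi/\partial z$ by Euler's identity. This gives
$$
\mathbb P_n\hat\delta(\theta)=\Phi(\theta,\hat z)-\sum_a\mathbb P_n(\hat w_a-1)\hat g_a,\qquad
E\breve\delta=\Phi(\breve\theta,\breve z)=0 .
$$
Together with Taylor's theorem, it also gives $\Phi(\breve\theta,\hat z)=\sum_a\mathbb P_n\hat w_a\breve B_a+O_p(s\lambda_0^2)$. As in Tan (2020, Section 3.1), we can then write
$$
\mathbb P_n\hat\delta(\breve\theta)-\mathbb P_n\breve\delta
=\sum_a\big\{\mathbb P_n(\hat w_a-\breve w_a)(\breve B_a-\breve g_a)-\mathbb P_n(\hat w_a-1)(\hat g_a-\breve g_a)\big\}+O_p(s\lambda_0^2).
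$$
The first average on the right is $O_p(s\lambda_0^2)$, by $\hat w-\breve w=-\breve vh+O(\breve vh^2)$, (S2) and (S4). The second has the same order, by (13) and (S4). By (H3), $s\lambda_0^2=o(n^{-1/2})$.

The variable $\breve\delta$ is bounded with mean zero, so $\mathbb P_n\breve\delta=O_p(n^{-1/2})$. The function $\mathbb P_n\hat\delta(\theta)$ is decreasing, with slope $-\breve H+O(|\theta-\breve\theta|)+o_p(1)$ near $\breve\theta$. Its root therefore has the stated expansion. Finally, $\hat\delta(\hat\theta_{\rm RCa})-\breve\delta\to_p0$ uniformly over observations and $\hat H-\breve H\to_p0$, which gives the variance limit. ∎
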